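\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Lin}{\mathcal L}
\newcommand{\Int}{\mathcal I}
\newcommand{\Hil}{\mathcal H}
\newcommand{\Dy}{\mathcal D}

\title{Sharp Growth Thresholds for the Evolution Family\\
in an Operator Riccati Integral Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Riccati integral equation with strongly continuous
self-adjoint nonnegative coefficients in a reflexive Banach space. The
evolution family and its adjoint are separately strongly continuous, and
uniform boundedness is replaced by $\|U_{t,s}\|\le\omega(t-s)$ with a
nonincreasing $\omega\ge1$. Every such equation has a unique strongly
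continuous solution if and only if $\omega\in L^2$. Uniqueness alone holds
whenever $\omega(h)=o(1/h)$, even if $\omega\notin L^1$. It fails for
$\omega(h)=\max\{1,\varepsilon/h\}$ with any $\varepsilon>0$: an equation in
Hilbert space with zero free term and zero terminal value can then have
continuum many solutions.
\end{abstract}

\section{Preliminaries}

The optimal feedback in a finite-horizon linear-quadratic problem is
determined by an operator Riccati equation. For dynamics given by an evolution
family $U_{t,s}$ in a Hilbert space, the integral form of this equation was
studied in \cite{CP,Gibson}. Artamonov \cite[Theorem~2]{Art} treated an
arbitrary reflexive Banach space $X$. For nonnegative coefficients he obtained
exactly one strongly continuous solution with values in $\Lin(X,X^*)$, and
this solution is self-adjoint and nonnegative.

The proofs in these papers use a uniform bound for $\|U_{t,s}\|$. Such a bound
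does not follow from strong continuity in $t$ and $s$ separately; see
\cite[Appendix~B]{Gibson} and \cite[Remark~2]{Art}. More recent uniqueness
theorems \cite{ABa,ABu} allow singularities caused by an unbounded control
operator, but the free evolution in them remains bounded on finite intervals.
We know of no earlier solvability theory without this bound.

In this paper we find how far the bound can be relaxed. A \emph{nonnegative}
solution is always unique, and it exists if and only if the cost of the
uncontrolled motion is uniformly bounded (Proposition~\ref{p:criterion}). The
full conclusion of Artamonov's theorem holds for all families with
$\|U_{t,s}\|\le\omega(t-s)$ exactly when $\omega\in L^2$
(Theorem~\ref{t:L2}). Uniqueness among \emph{all} strongly continuous
solutions has a different threshold. It holds if $\|U_{t,s}\|=o(1/(t-s))$
(Theorem~\ref{t:unique}), and $o$ cannot be replaced by $O$, however small the
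constant and even if only self-adjoint solutions are admitted
(Theorem~\ref{t:example}).

The last threshold recalls Nagumo's condition \cite{Nagumo} for ordinary
differential equations, but here the singularity may lie anywhere on the
diagonal $t=s$. The threshold admits nonintegrable majorants such as
$1/(h\log(e/h))$, to which the Gronwall inequality does not apply.

\medskip
\textbf{1.1.} Let $X\ne\{0\}$ be a real or complex reflexive Banach space. In
the complex case $X^*$ consists of the continuous antilinear functionals. We
work on $\Int=[0,1]$, to which any finite interval is reduced by a linear
change of time. The space of strongly continuous functions
$\Int\to\Lin(X_1,X_2)$ is denoted by $C_s(\Int;\Lin(X_1,X_2))$, or briefly by
$C_s$. For its elements, $\|P\|_u=\sup_t\|P(t)\|$ is finite. Products and
$\|\cdot\|_u$-limits of strongly continuous functions are strongly continuous.

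An operator $A\in\Lin(X,X^*)$ is \emph{self-adjoint} if
$\langle Ax,y\rangle=\overline{\langle Ay,x\rangle}$ for all $x,y$. We call it
\emph{nonnegative}, and write $A\ge0$, if it is self-adjoint and
$\langle Ax,x\rangle\ge0$ for all $x$. The same terms apply in $\Lin(X^*,X)$.

Let $A\ge0$, and let a self-adjoint $D$ satisfy $\pm D\le cA$, where $c\ge0$.
Polarization gives
$|\langle Dx,y\rangle|^2\le c^2\langle Ax,x\rangle\langle Ay,y\rangle$, and so
\begin{equation}\label{CS}
 \|Dx\|^2\le c^2\|A\|\langle Ax,x\rangle,\qquad \|D\|\le c\|A\|.
\end{equation}
If $B\in\Lin(X^*,X)$ is nonnegative, then $DBD\ge0$ for every self-adjoint
$D$, and \eqref{CS} with $D=A$ yields
\begin{equation}\label{ABA}
 0\le ABA\le\|B\|\,\|A\|\,A .
\end{equation}

\textbf{1.2.} An \emph{evolution family} is a family
$\{U_{t,s}\}_{0\le s\le t\le1}\subset\Lin(X)$ such that $U_{s,s}=I$ and
$U_{t,s}=U_{t,r}U_{r,s}$ for $s\le r\le t$.

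\begin{definition}
An evolution family is \emph{$*$-continuous} if both $U_{t,s}$ and $U_{t,s}^*$
are strongly continuous in each variable when the other is fixed.
\end{definition}

\begin{remark}
In \cite[Theorem~2]{Art}, continuity of the adjoint is said to follow from
reflexivity. It has to be read as a hypothesis. In a Hilbert space put
$(p\otimes q)x=\langle x,q\rangle p$. Take a unit vector $e\in\ell^2$ and a
function $y\colon\Int\to e^\perp$ that is weakly but not norm continuous, with
$y(1)=0$. The evolution family $U_{t,s}=I+e\otimes(y(s)-y(t))$ is bounded and
strongly continuous. For $B=C=0$ and $G=e\otimes e$, equation \eqref{Ric}
below forces $P(t)e=e+y(t)$, which is not continuous.
\end{remark}

For a $*$-continuous family set
\[
 M(\tau)=\max\Big\{\sup_{t\ge\tau}\|U_{t,\tau}\|,\
 \sup_{s\le\tau}\|U_{\tau,s}\|\Big\}.
\]
This number is finite by the uniform boundedness principle, and
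\begin{equation}\label{M}
 \|U_{t,s}\|\le M(\tau)^2\qquad(s\le\tau\le t).
\end{equation}
The function $M$ is lower semicontinuous. Indeed, let $\tau_j\to\tau$ and
$s<\tau<t$. Then $U_{t,\tau_j}\to U_{t,\tau}$ and $U_{\tau_j,s}\to U_{\tau,s}$
strongly, so the norms of these limits are at most $\liminf M(\tau_j)$. The
same is true of $\|U_{\tau,\tau}\|=1$.

Applying \eqref{M} at the points of a finite grid, we see that
$\sup_{t-s\ge h}\|U_{t,s}\|<\infty$ for each $h>0$. Thus every $*$-continuous
family satisfies an estimate
\begin{equation}\label{omega}
 \|U_{t,s}\|\le\omega(t-s)\qquad(s<t)
\end{equation}
with some nonincreasing $\omega\colon(0,1]\to[1,\infty)$. We also put
\[
 \nu(U)=\lim_{h\to0+}\ \sup_{0<t-s\le h}(t-s)\|U_{t,s}\|\in[0,\infty].
\]

\textbf{1.3.} The following conditions are assumed from now on.
\begin{itemize}
\item[(A)] $U_{t,s}$ is a $*$-continuous evolution family in $\Lin(X)$.
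\item[(B)] $B\in C_s(\Int;\Lin(X^*,X))$, $C\in C_s(\Int;\Lin(X,X^*))$ and
$G\in\Lin(X,X^*)$, and $B(t)$, $C(t)$, $G$ are nonnegative.
\end{itemize}

\begin{definition}
A \emph{solution} of the Riccati integral equation is a function
$P\in C_s(\Int;\Lin(X,X^*))$, not necessarily self-adjoint, such that
\begin{equation}\label{Ric}
 P(t)=U_{1,t}^*GU_{1,t}
 +\int_t^1U_{r,t}^*\{C(r)-P(r)B(r)P(r)\}U_{r,t}\,dr,\quad t\in\Int .
\end{equation}
\end{definition}

For fixed $t$ the integrand is strongly continuous in $r$. Hence the strong
integral exists without a uniform bound on $U$. For
$F\in C_s(\Int;\Lin(X,X^*))$ write
\[
 S[G,F](t)=U_{1,t}^*GU_{1,t}+\int_t^1U_{r,t}^*F(r)U_{r,t}\,dr,
 \qquad L=S[G,C].
\]
Then \eqref{Ric} reads $P=S[G,C-PBP]$. The number $\langle L(t)x,x\rangle$ is
the cost of the uncontrolled motion that starts from $x$ at time $t$. Each
$L(t)$ is a bounded operator, but $\|L\|_u$ may be infinite. By the evolution
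property, $S=S[G,F]$ satisfies
\begin{equation}\label{restart}
 S(t)=U_{s,t}^*S(s)U_{s,t}+\int_t^sU_{r,t}^*F(r)U_{r,t}\,dr\qquad(t\le s).
\end{equation}

\section{Estimates for solutions of the Riccati equation}

\textbf{2.1.} In place of $U$ itself we estimate its products with a solution.
For a function $P\colon\Int\to\Lin(X,X^*)$ and $t\le s$ put
\[
 k_P(s,t)=\max\{\|P(s)U_{s,t}\|,\ \|U_{s,t}^*P(s)\|\}.
\]
We abbreviate $b=\|B\|_u$.

\begin{proposition}\label{p:Lyap}
Let $S=S[G,F]$, where $G\ge0$, $F\in C_s$ and $F(t)\ge0$. Then
\begin{equation}\label{kS}
 0\le U_{s,t}^*S(s)U_{s,t}\le S(t),\qquad
 k_S(s,t)^2\le\|S(s)\|\,\|S(t)\|\qquad(t\le s).
\end{equation}
If $\Lambda=\|S\|_u$ is finite, then $S\in C_s$.
\end{proposition}

\begin{proof}
The first assertion in \eqref{kS} follows from \eqref{restart}. Together with
\eqref{CS}, it gives $\|S(s)U_{s,t}x\|^2\le\|S(s)\|\langle S(t)x,x\rangle$.
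Since $U_{s,t}^*S(s)$ is the adjoint of $S(s)U_{s,t}$, we obtain the second.

Let $\Lambda<\infty$, and fix $t_0\in\Int$, $x\in X$ and $\varepsilon>0$.
Choose $a<t_0$ such that $\|U_{t_0,a}x-x\|<\varepsilon$; if $t_0=0$, take
$a=0$. The function $z(t)=U_{t,a}x$ is continuous on $[a,1]$, and
$\|S(t)x-S(t)z(t)\|\le\Lambda\varepsilon$ near $t_0$. It therefore suffices to
prove that $S(t)z(t)$ is continuous at $t_0$.

Take $\tau>t_0$, or $\tau=1$ if $t_0=1$. For $a\le t\le\tau$, formula
\eqref{restart} gives
\[
 S(t)z(t)=U_{\tau,t}^*S(\tau)z(\tau)+W(t)z(t),\qquad
 W(t)=\int_t^\tau U_{r,t}^*F(r)U_{r,t}\,dr .
\]
The first term is continuous in $t$. Since $0\le W(t)\le S(t)$, we have
\[
 \|W(t)z(t)\|^2\le\Lambda\int_t^\tau\langle F(r)z(r),z(r)\rangle\,dr
 \le c^2(\tau-t),
\]
where $c$ does not depend on $\tau$. Consequently,
\[
 \limsup_{t\to t_0}\|S(t)z(t)-S(t_0)z(t_0)\|\le2c(\tau-t_0)^{1/2},
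\]
and it remains to let $\tau\to t_0$.
\end{proof}

\begin{proposition}\label{p:two}
If $P$ and $Q$ are solutions of \eqref{Ric} and the functions $k_P$, $k_Q$ are
bounded, then $P=Q$.
\end{proposition}

\begin{proof}
Let $k_P,k_Q\le m$ and $D=P-Q$. Then
\[
 D(s)=-\int_s^1U_{r,s}^*\{D(r)B(r)P(r)+Q(r)B(r)D(r)\}U_{r,s}\,dr .
\]
Suppose that $k_D(s,t)\le f(s)$ for all $t\le s$, with $f$ continuous.
Multiplying the last identity by $U_{s,t}$ on the right, or by $U_{s,t}^*$ on
the left, we get $k_D(s,t)\le2bm\int_s^1f(r)\,dr$. Starting from $f=2m$, we
obtain $k_D(s,t)\le2m(2bm(1-s))^n/n!$ for all $n$. Hence
$\|D(s)\|=k_D(s,s)=0$.
\end{proof}

\textbf{2.2.} Nonnegative solutions can be described without any growth
condition.

\begin{proposition}\label{p:criterion}
Under conditions {\rm(A)} and {\rm(B)}, equation \eqref{Ric} has a nonnegative
solution if and only if $\|L\|_u<\infty$. In that case this solution $P_+$ is
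the only self-adjoint solution, and $k_{P_+}$ is bounded.
\end{proposition}

\begin{proof}
Let $P\ge0$ be a solution. Fix $t$ and $x$, and put $z(s)=U_{s,t}x$ and
\[
 \psi(s)=\langle P(s)z(s),z(s)\rangle
 +\int_t^s\langle C(r)z(r),z(r)\rangle\,dr .
\]
By \eqref{restart} and \eqref{ABA},
$\psi'=\langle PBPz,z\rangle\le b\|P\|_u\psi$. Also
$\psi(t)=\langle P(t)x,x\rangle$ and $\psi(1)=\langle L(t)x,x\rangle$. Thus
$0\le L(t)\le e^{b\|P\|_u}P(t)$, and $\|L\|_u<\infty$.

Conversely, let $\|L\|_u<\infty$. Then $L\in C_s$ by
Proposition~\ref{p:Lyap}. We use the standard device of adding a linear term
that makes the nonlinearity nonnegative. Put $\kappa=b\|L\|_u$ and
\[
 S_\kappa[G,F](t)=e^{-\kappa(1-t)}U_{1,t}^*GU_{1,t}
 +\int_t^1e^{-\kappa(r-t)}U_{r,t}^*F(r)U_{r,t}\,dr .
\]
For $P,F\in C_s$ we have
\begin{equation}\label{shift}
 P=S[G,F]\iff P=S_\kappa[G,F+\kappa P].
\end{equation}
Indeed, each equality says that $P(1)=G$ and that, for all $t,x,y$, the
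function $s\mapsto\langle P(s)U_{s,t}x,U_{s,t}y\rangle$ has derivative
$-\langle F(s)U_{s,t}x,U_{s,t}y\rangle$ on $[t,1]$.

On the set $\mathcal K=\{P\in C_s:0\le P(t)\le L(t)\text{ for all }t\}$ define
\[
 \Gamma(P)=S_\kappa[G,C+\kappa P-PBP].
\]
For $P\in\mathcal K$, \eqref{ABA} gives $0\le\kappa P-PBP\le\kappa L$. Hence
$0\le\Gamma(P)\le S_\kappa[G,C+\kappa L]=L$. Proposition~\ref{p:Lyap} applies
to $e^{-\kappa t}\Gamma(P)(t)$ and shows that $\Gamma(P)\in C_s$. So $\Gamma$
maps $\mathcal K$ into itself.

Let $P,Q\in\mathcal K$ and $\pm(P-Q)(t)\le c(t)L(t)$, with $c\ge0$ continuous.
By \eqref{CS}, at each time
\[
 |\langle(PBP-QBQ)x,x\rangle|\le b\|(P-Q)x\|(\|Px\|+\|Qx\|)
 \le2\kappa c\langle Lx,x\rangle .
\]
Since $U_{r,t}^*L(r)U_{r,t}\le L(t)$, it follows that
\[
 \pm(\Gamma(P)-\Gamma(Q))(t)\le3\kappa\Big(\int_t^1c(r)\,dr\Big)L(t).
\]
The iterates $P_0=0$, $P_{n+1}=\Gamma(P_n)$ therefore satisfy
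\[
 \pm(P_{n+1}-P_n)(t)\le\frac{(3\kappa(1-t))^n}{n!}L(t).
\]
By \eqref{CS} they converge in $\|\cdot\|_u$ to some $P_+\in\mathcal K$. For
fixed $t$ we have $\|U_{r,t}\|\le M(t)$, so we may pass to the limit and get
$P_+=\Gamma(P_+)$. By \eqref{shift}, $P_+$ solves \eqref{Ric}.

Finally, let $\|L\|_u<\infty$ and let $P$ be any self-adjoint solution. The
function $R=L-P=S[0,PBP]$ is bounded, and $PBP\ge0$. Thus \eqref{kS} gives
$k_P\le\|L\|_u+\|R\|_u$. This applies in particular to $P_+$, and
Proposition~\ref{p:two} yields $P=P_+$.
\end{proof}

\textbf{2.3.} The next statement replaces the Gronwall inequality. The first
half of its proof is a point-selection argument of the kind used in the
doubling lemma of \cite{PQS}.

\begin{proposition}\label{p:scalar}
Let $A>0$ and $\eta=1/144$. Let $v\colon(0,a]\to[0,\infty)$ be measurable and
bounded on compact subsets of $(0,a]$, and suppose that
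\begin{equation}\label{scalar}
 v(t)\le A+\int_0^t\min\Big\{v(t)v(s),\frac{\eta^2}{(t-s)^2}\Big\}\,ds,
 \qquad0<t\le a .
\end{equation}
Then $v\le2A$.
\end{proposition}

\begin{proof}
Call $t$ \emph{bad} if $v(t)>\max\{2A,1/t\}$. Let $t$ be bad, and put
$w=v(t)$. The interval $[t-1/(2w),t]$ lies in $(t/2,t]$. If $v\le4w$ on this
interval, then \eqref{scalar} gives
\[
 w\le A+\int_0^\infty\min\Big\{4w^2,\frac{\eta^2}{h^2}\Big\}dh
 +\int_{1/(2w)}^\infty\frac{\eta^2}{h^2}\,dh
 =A+(4\eta+2\eta^2)w<w,
\]
which is impossible. So the interval contains a point $t'$ with $v(t')>4w$.
This point is bad as well, because $t'>t/2$. Repeating the argument, we find
points at which $v$ is arbitrarily large. Their distance from $t$ is at most
$\sum_{j\ge0}(2\cdot4^jw)^{-1}=2/(3w)<2t/3$. This contradicts the boundedness
of $v$ on $[t/3,t]$. Hence
\begin{equation}\label{firstbound}
 v(t)\le\max\{2A,1/t\},\qquad0<t\le a .
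\end{equation}

It remains to estimate $v(\tau)$ for $\tau\le\min\{a,1/(2A)\}$. By
\eqref{firstbound}, the number $\lambda=\sup_{t\le\tau}tv(t)$ is at most $1$.
Using $\min\{x,y\}\le x^{3/4}y^{1/4}$ in \eqref{scalar}, we obtain for
$t\le\tau$
\[
 tv(t)\le A\tau+\lambda^{3/2}\eta^{1/2}
 \int_0^1\sigma^{-3/4}(1-\sigma)^{-1/2}\,d\sigma .
\]
The integral equals $5.24\ldots<6$, and $\eta^{1/2}=1/12$. Therefore
$\lambda\le A\tau+\lambda/2$, and $\tau v(\tau)\le\lambda\le2A\tau$.
\end{proof}

\section{Main results}

\textbf{3.1.} We begin with a lower bound for the size of any solution that
is not nonnegative.

\begin{theorem}\label{t:unique}
Let conditions {\rm(A)} and {\rm(B)} hold, and let $\nu(U)<\infty$. Every
solution $P$ of \eqref{Ric} either is self-adjoint and nonnegative on $\Int$
or satisfies
\begin{equation}\label{lower}
 \nu(U)\,\|B\|_u\,\|P\|_u\ge\frac1{288}.
\end{equation}
In particular, if $\nu(U)=0$, then \eqref{Ric} has at most one solution, and a
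solution exists if and only if $\|L\|_u<\infty$.
\end{theorem}

\begin{proof}
Put $K=\|P\|_u$ and $k=k_P$, and suppose that \eqref{lower} fails. If $bK=0$,
then $P=L$ or $P=0$, so $P\ge0$. Let $bK>0$. With $\eta=1/144$, there is
$h>0$ such that
\begin{equation}\label{k1}
 2b\,k(s,t)\le2bK\|U_{s,t}\|\le\frac{\eta}{s-t}\qquad(0<s-t\le h).
\end{equation}

By (A), $k$ is lower semicontinuous in each variable. Also
$k(r,t)\le KM(t)$. Hence the function
\[
 \ell(t)=K+b\int_t^1k(r,t)^2\,dr
\]
is finite everywhere. By Fatou's lemma it is lower semicontinuous, and thus
measurable. We shall prove that it is bounded.

Let $R=L-P=S[0,PBP]$. Then $\|R(t)\|\le b\int_t^1k(r,t)^2dr$, so
$\|L(t)\|\le\ell(t)$. By \eqref{kS}, $k_L(s,t)^2\le\ell(s)\ell(t)$. The
formula for $R$ and the Cauchy--Schwarz inequality give
\[
 k_R(s,t)\le b\int_s^1k(r,s)k(r,t)\,dr\le(\ell(s)\ell(t))^{1/2}.
\]
Since $P=L-R$, we conclude that
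\begin{equation}\label{k2}
 k(s,t)\le2(\ell(s)\ell(t))^{1/2}.
\end{equation}
For the function $u=4b\ell$ we therefore have
\begin{equation}\label{u}
 u(t)=4bK+\int_t^14b^2k(s,t)^2\,ds,\qquad 4b^2k(s,t)^2\le u(t)u(s).
\end{equation}

Let $\Sigma$ be the closed set of points that have no neighbourhood in $\Int$
on which $u$ is bounded. Suppose that $\Sigma\ne\emptyset$. The closed sets
$\{\tau\in\Sigma:M(\tau)\le N\}$, $N\in\mathbb N$, cover $\Sigma$. By Baire's
theorem there are $\tau_0\in\Sigma$ and $0<\delta\le h/2$ such that $M$ is
bounded on $\Sigma\cap J$, where $J=[\tau_0-\delta,\tau_0+\delta]\cap\Int$.
Let $\Sigma'$ consist of $\Sigma\cap J$ and the right endpoint of $J$. Choose
$N$ with $M\le N$ on $\Sigma'$, and put $A=4bK+4b^2K^2N^4$.

For $t\in J$ let $\beta=\min\{\tau\in\Sigma':\tau\ge t\}$. By \eqref{M},
$k(s,t)\le KN^2$ for $s\ge\beta$. So \eqref{k1} and \eqref{u} imply
\[
 u(t)\le A+\int_t^\beta\min\Big\{u(t)u(s),\frac{\eta^2}{(s-t)^2}\Big\}\,ds .
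\]
If $t=\beta$, then $u(t)\le A$. Otherwise this inequality holds, with the same
$\beta$, at every point of $[t,\beta)$. That interval does not meet $\Sigma$,
so $u$ is bounded on its compact subsets. Proposition~\ref{p:scalar}, applied
to $v(\sigma)=u(\beta-\sigma)$ on $(0,\beta-t]$, gives $u(t)\le2A$. Thus $u$
is bounded on $J$, which contradicts $\tau_0\in\Sigma$.

Hence $\Sigma$ is empty, and $\ell$ is bounded by compactness. It follows that
$\|L\|_u<\infty$ and, by \eqref{k2}, that $k_P$ is bounded.
Propositions~\ref{p:criterion} and~\ref{p:two} now give $P=P_+$. The last
assertion of the theorem follows from Proposition~\ref{p:criterion}.
\end{proof}

\textbf{3.2.} Next we show that the condition $\nu(U)=0$ cannot be weakened to
$\nu(U)\le\varepsilon$, and that \eqref{lower} is sharp up to the value of the
constant.

\begin{theorem}\label{t:example}
For each $\varepsilon\in(0,1]$ there is a $*$-continuous evolution family in a
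separable Hilbert space $\Hil$ such that
\begin{equation}\label{growth}
 \|U_{t,s}\|\le\max\Big\{1,\frac{\varepsilon}{t-s}\Big\}\qquad(s<t)
\end{equation}
and the following assertions hold.
\begin{enumerate}
\item Equation \eqref{Ric} with $B=I$ and $C=G=0$, that is,
\begin{equation}\label{zero}
 P(t)=-\int_t^1U_{r,t}^*P(r)^2U_{r,t}\,dr,
\end{equation}
has continuum many solutions with $0<\|P\|_u\le512/\varepsilon$.
\item For the family $U\oplus U$ in $\Hil\oplus\Hil$ there are coefficients
satisfying {\rm(B)}, with $G=0$, for which \eqref{Ric} has continuum many
self-adjoint solutions and no nonnegative solution.
\end{enumerate}
\end{theorem}

\begin{proof}
The solution will contain one rank-one term for each dyadic interval. As time
runs backward from $1$, the quadratic term creates the term of an interval
from the terms of its two halves. The evolution family first amplifies the
component attached to the midpoint and then annihilates it.

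\emph{Step 1: the evolution family.} Put $\rho=2/\varepsilon$ and
$t_n=1-2^{-n}$. For $n\ge1$ let $\Int_n=[t_{n-1},t_n]$, and let $J_n$ be the
middle half of $\Int_n$, so that $|J_n|=2^{-n-1}$. Define a continuous
function $a_n$ on $\Int$ by
\[
 a_n(t)=\begin{cases}
 1,&t\le t_{n-1},\\
 4^n,&t\in J_n\text{ or }t=1,\\
 \min\{4^n,\rho/(1-t)\},&t_n\le t<1,
 \end{cases}
\]
and by linear interpolation on the two remaining intervals. Then
$1\le a_n\le4^n$. Let $\theta_n$ be the continuous function that equals $0$ to
the left of $J_n$, equals $1$ to the right of $J_n$, and is linear on $J_n$.
Put $a_0\equiv\theta_0\equiv1$.

Let $V(h)$ be the right shift semigroup in $L^2(0,1)$. Thus
$(V(h)f)(\xi)=f(\xi-h)$ for $\xi>h$, and $(V(h)f)(\xi)=0$ otherwise. Both $V$
and $V^*$ are strongly continuous contraction semigroups, and $V(1)=0$. Hence
\[
 U^{(n)}_{t,s}=\frac{a_n(s)}{a_n(t)}\,V(\theta_n(t)-\theta_n(s))
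\]
is a bounded $*$-continuous evolution family for each $n\ge0$.

Let $\Dy_0=\{0,1\}$. For $n\ge1$ let $\Dy_n$ be the set of odd multiples of
$2^{-n}$ in $(0,1)$. We say that the points of $\Dy_n$ have \emph{level} $n$.
Take a copy $\Hil_d$ of $L^2(0,1)$ for each of these points, and put
\[
 \Hil=\bigoplus_{n\ge0}\bigoplus_{d\in\Dy_n}\Hil_d,\qquad
 U_{t,s}=\bigoplus_{n\ge0}\bigoplus_{d\in\Dy_n}U^{(n)}_{t,s}.
\]

If $s<t$ and $a_n(s)>a_n(t)$, then $n\ge1$, $s>t_{n-1}$, and $t$ lies to the
right of $J_n$. In that case $a_n(t)\ge\min\{4^n,\rho2^n\}$ and
$t-s\le2^{1-n}$, so
\[
 \frac{a_n(s)}{a_n(t)}\le\frac{2^n}{\rho}\le\frac{\varepsilon}{t-s}.
\]
This proves \eqref{growth}. Moreover, $\|U^{(n)}_{t,s}\|\le1$ whenever
$s\le t_{n-1}$ or $t=1$. Consequently, if either variable is fixed, then all
but finitely many of the families $U^{(n)}$ are contractive for all values of
the other variable. So $U_{t,s}$ is bounded in each variable separately. Since
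$U$ and $U^*$ are separately strongly continuous on every summand, $U$ is
$*$-continuous.

\emph{Step 2: the solution.} Consider the unit vectors $f(\xi)=1$ and
$g(\xi)=\operatorname{sign}(\xi-\frac12)$ in $L^2(0,1)$. For $d\in\Dy_n$
define continuous $\Hil_d$-valued functions
\[
 p_d(t)=a_n(t)V(1-\theta_n(t))^*f,\qquad
 q_d(t)=a_n(t)V(1-\theta_n(t))^*g .
\]
Their norms are at most $a_n(t)$, and for $n\ge1$ they vanish on
$[0,t_{n-1}]$. They satisfy $U_{t,s}^*p_d(t)=p_d(s)$ and
$U_{t,s}^*q_d(t)=q_d(s)$. Their inner product is
\[
 \gamma_n(t):=\langle p_d(t),q_d(t)\rangle
 =a_n(t)^2\int_{1-\theta_n(t)}^1g(\xi)\,d\xi
 =a_n(t)^2\min\{\theta_n(t),1-\theta_n(t)\}.
\]
Thus $\gamma_0=0$. For $n\ge1$ the function $\gamma_n$ is supported in $J_n$,
and $\int_0^1\gamma_n=16^n|J_n|/4=8^{n-1}$.

For $n\ge0$ put $c_n=8^{2-n}$ and
\[
 N_n(t)=\sum_{j=1}^{2^n}p_{(j-1)2^{-n}}(t)\otimes q_{j2^{-n}}(t),\qquad
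 \pi_n(t)=-c_{n+1}^2\int_t^1\gamma_{n+1}(r)\,dr .
\]
Since $c_{n+1}^28^n=c_n$, we have $|\pi_n|\le c_n$, with $\pi_n=-c_n$ on
$[0,t_n]$ and $\pi_n=0$ on $[t_{n+1},1]$. For $n\ge1$, each term of $N_n$ has
one index of level $n$ and one of smaller level. Hence $N_n=0$ on
$[0,t_{n-1}]$. Also
\begin{equation}\label{transport}
 U_{r,t}^*N_n(r)U_{r,t}=N_n(t)\qquad(t\le r).
\end{equation}
Define
\[
 P(t)=\sum_{n\ge0}\pi_n(t)N_n(t).
\]
Then $P(1)=0$ and $P(0)=-64\,p_0(0)\otimes q_1(0)\ne0$. On $\Int_n$ the sum
reduces to $P=\pi_{n-1}N_{n-1}-c_nN_n$.

\emph{Step 3: boundedness and continuity.} The vectors $p_d$ that occur in
$N_n$ are mutually orthogonal, and so are the vectors $q_d$. Hence $\|N_n\|$
is the largest of the norms of its terms. For $n\ge1$ the function $\pi_nN_n$
vanishes outside $[t_{n-1},t_{n+1}]$. On this interval $a_m\le\rho2^{n+1}$ for
all $m<n$. Therefore
\[
 \|\pi_nN_n\|_u\le8^{2-n}\cdot4^n\cdot\rho2^{n+1}=128\rho .
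\]
Since also $\|\pi_0N_0\|_u\le64$, we get $\|P\|_u\le256\rho=512/\varepsilon$.

The functions $P$ and $P^*$ are norm continuous on $[0,1)$. If $x\in\Hil_d$,
$d\in\Dy_m$ and $n>m$, then
\[
 \|\pi_n(t)N_n(t)x\|,\ \|\pi_n(t)N_n(t)^*x\|\le8^{2-n}4^n4^m\|x\| .
\]
The right-hand side tends to $0$ as $n\to\infty$. So $P(t)x\to0$ and
$P(t)^*x\to0$ as $t\to1$. Such vectors $x$ span a dense subspace and $P$ is
bounded. Hence $P,P^*\in C_s$.

\emph{Step 4: the equation.} Let $E_m$ be the orthogonal projection onto
$\bigoplus_{d\in\Dy_m}\Hil_d$. We have
$(p_i\otimes q_d)(p_{d'}\otimes q_j)=\langle p_{d'},q_d\rangle\,p_i\otimes q_j$.
Thus every term of $PE_mP$ contains the factor $\gamma_m$. On $\Int_n$ this
factor vanishes unless $m=n$. Furthermore, $N_{n-1}E_n=E_nN_{n-1}=0$ and
\[
 N_nE_nN_n=\gamma_n\sum_{d\in\Dy_n}p_{d-2^{-n}}\otimes q_{d+2^{-n}}
 =\gamma_nN_{n-1}.
\]
It follows that
\begin{equation}\label{square}
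 P^2=PE_nP=c_n^2\gamma_nN_{n-1}=\pi_{n-1}'N_{n-1}\qquad\text{on }\Int_n .
\end{equation}
Hence $P^2=\sum_n\pi_n'N_n$ on $[0,1)$. For $t<1$ only finitely many $N_n(t)$
are nonzero, and \eqref{transport} gives
\[
 \int_t^1U_{r,t}^*P(r)^2U_{r,t}\,dr
 =\sum_{n\ge0}\Big(\int_t^1\pi_n'(r)\,dr\Big)N_n(t)=-P(t).
\]
So $P$ solves \eqref{zero}.

Choose arbitrary signs $z_d=\pm1$ with $z_0=1$, and let $Z$ act on $\Hil_d$ as
multiplication by $z_d$. Then $Z^2=I$, and $Z$ commutes with $U_{t,s}$ and
$U_{t,s}^*$. Thus $P_Z=ZPZ$ also solves \eqref{zero}. For neighbouring
multiples $i<j$ of $2^{-n}$, the block of $P_Z(t_n)$ from $\Hil_j$ to $\Hil_i$
equals $-z_iz_jc_n\,p_i(t_n)\otimes q_j(t_n)\ne0$. So $P_Z$ determines all
these products $z_iz_j$, and hence it determines $Z$. This proves assertion~1.

\emph{Step 5: self-adjoint solutions.} Take continuous functions
$\chi_n\colon\Int\to[0,1]$ that equal $1$ on $J_n$ and vanish outside the
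interior of $\Int_n$. Put $B_0=\sum_{n\ge1}\chi_nE_n$. This function is
nonnegative, and it is strongly continuous because $E_n\to0$ strongly. By
\eqref{square}, $PB_0P=P^2$. The functions $C_1=PB_0P^*$ and $C_2=P^*B_0P$ are
nonnegative and strongly continuous. On $\Int_n$ they are given by
\begin{align*}
 C_1&=\chi_nc_n^2\sum_{d\in\Dy_n}\|q_d\|^2\,p_{d-2^{-n}}\otimes p_{d-2^{-n}},\\
 C_2&=\chi_nc_n^2\sum_{d\in\Dy_n}\|p_d\|^2\,q_{d+2^{-n}}\otimes q_{d+2^{-n}}.
\end{align*}
So $B_0$, $C_1$ and $C_2$ commute with every $Z$. In $\Hil\oplus\Hil$ put
\[
 B=\begin{pmatrix}B_0&B_0\\B_0&B_0\end{pmatrix},\qquad
 C=\begin{pmatrix}C_1&0\\0&C_2\end{pmatrix},\qquad
 \widehat P_Z=\begin{pmatrix}0&P_Z\\P_Z^*&0\end{pmatrix}.
\]
The coefficients $B$, $C$ and $G=0$ satisfy (B) and do not depend on $Z$.
Multiplying the matrices, we find
\[
 C-\widehat P_ZB\widehat P_Z
 =-\begin{pmatrix}0&P_Z^2\\(P_Z^*)^2&0\end{pmatrix}.
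\]
By \eqref{zero} and its adjoint, each $\widehat P_Z$ is a self-adjoint
solution of \eqref{Ric} for $U\oplus U$. Since there is more than one
self-adjoint solution, Proposition~\ref{p:criterion} shows that there is no
nonnegative solution.
\end{proof}

\textbf{3.3.} It remains to find the majorants under which existence is
preserved as well.

\begin{theorem}\label{t:L2}
Let $\omega\colon(0,1]\to[1,\infty)$ be nonincreasing.
\begin{enumerate}
\item If $\omega\in L^2(0,1)$, then under conditions {\rm(A)}, {\rm(B)} and
\eqref{omega} equation \eqref{Ric} has exactly one solution, and this solution
is self-adjoint and nonnegative.
\item If $\omega\notin L^2(0,1)$, then there is a $*$-continuous evolution
family in $\ell^2$ that satisfies \eqref{omega} and has the following
property. For $C=I$ and all $B$, $G$ as in {\rm(B)}, equation \eqref{Ric} has
no solution, self-adjoint or not.
\end{enumerate}
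\end{theorem}

\begin{proof}
If $\omega\in L^2$, then
$\|L\|_u\le M(1)^2\|G\|+\|C\|_u\|\omega\|_{L^2}^2<\infty$. By monotonicity,
$h\omega(h)\le h^{1/2}\|\omega\|_{L^2}$, so $\nu(U)=0$. Assertion~1 now
follows from Theorem~\ref{t:unique}.

Let $\omega\notin L^2$. Then $\omega_1(h)=\min\{\omega(h),h^{-3/4}\}$ is not
in $L^2$ either. This is clear if $\omega_1=\omega$ near $0$. Otherwise
$\omega_1(h_j)=h_j^{-3/4}$ for some $h_j\to0$, and
$\int_0^{h_j}\omega_1^2\ge h_j^{-1/2}\to\infty$. We may thus assume that
$\omega(h)\le h^{-3/4}$.

Let $t_n=1-2^{-n}$ as before. For each $n\ge1$ the integral of
$\omega(t-t_{n-1})^2$ over $(t_{n-1},t_n)$ diverges. Approximating this
monotone function from below, we find $s_n\in(t_{n-1},t_n)$ and a continuous
function $w_n\colon[s_n,1]\to[1,\infty)$ such that
\[
 w_n(s_n)=1,\quad w_n=1\text{ on }[t_n,1],\quad
 w_n(t)\le\omega(t-t_{n-1}),\quad\int_{s_n}^1w_n^2\ge n .
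\]
Let $m_n=\max w_n$. Extend $w_n$ continuously to $\Int$ so that it equals
$m_n$ on $[0,t_{n-1}]$ and is linear on $[t_{n-1},s_n]$. On the standard basis
of $\ell^2$ define
\[
 U_{t,s}e_n=\frac{w_n(t)}{w_n(s)}\,e_n .
\]

If $s<t$ and $w_n(t)>w_n(s)$, then $s>t_{n-1}$ and $s_n<t<t_n$. In that case
\[
 \frac{w_n(t)}{w_n(s)}\le w_n(t)\le\min\{m_n,\omega(t-t_{n-1})\}
 \le\min\{m_n,\omega(t-s)\}.
\]
This proves \eqref{omega}. When $s$ or $t$ is fixed, this case can occur for
at most one $n$. So $U$ is bounded in each variable separately. Since it is
diagonal with continuous real entries, it is $*$-continuous.

We have $\nu(U)=0$, because $\omega(h)\le h^{-3/4}$. For $C=I$,
\[
 \langle L(s_n)e_n,e_n\rangle\ge\int_{s_n}^1w_n(r)^2\,dr\ge n .
\]
Hence $\|L\|_u=\infty$, and by Theorem~\ref{t:unique} there is no solution.
\end{proof}

For power majorants, Theorems~\ref{t:unique}--\ref{t:L2} give the complete
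picture.

\begin{corollary}
Fix $N\ge1$ and $\alpha\ge0$. Consider the equations \eqref{Ric} that satisfy
{\rm(A)}, {\rm(B)} and $\|U_{t,s}\|\le N(t-s)^{-\alpha}$ for $s<t$.
\begin{enumerate}
\item If $\alpha<1/2$, each of them has exactly one solution.
\item If $1/2\le\alpha<1$, each has at most one solution, and some have none.
\item If $\alpha\ge1$, some have no solution and some have continuum many.
\end{enumerate}
\end{corollary}

\begin{remark}
Two finer questions are not settled here. The best constant in \eqref{lower}
lies between $1/288$ and $512$, and we have not determined it. Also,
Theorems~\ref{t:unique} and~\ref{t:example} do not decide uniqueness under
irregular majorants with
$\liminf_{h\to0}h\omega(h)=0<\limsup_{h\to0}h\omega(h)$.
\end{remark}

\end{document}
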